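# On the number of maximal k-clubs and the time needed to find a maximum one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-club is a set of vertices that induces a subgraph of diameter at most $k$. Subsets of $k$-clubs need not be $k$-clubs, so the classical bounds for maximal cliques do not transfer directly. We prove that every $n$-vertex graph nevertheless has at most $3^{n/3}$ maximal $k$-clubs, and that for every fixed $k$ this is attained up to a polynomial factor. The proof is a randomized branching algorithm that never errs and uses polynomial space. It finds a maximum $k$-club, or tests a $k$-club for maximality, in expected time $3^{n/3}n^{O(1)}=O(1.4423^n)$. Earlier methods give the bases 1.62 and 1.5. We also give conditional evidence that the new base is optimal. For any fixed $k\ge2$, a smaller base for either problem would give, for each $c<3/2$, a randomized algorithm with base below 2 for satisfiability of CNF formulas with $\nu$ variables and $\nu^c$ clauses of unrestricted width. For $k=2$, a smaller base for approximation within $n^{1/2-\delta}$ would already have this consequence for some $c>1$.

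*Keywords:* $k$-club; Moon–Moser theorem; Exact exponential algorithms; Maximality testing; Fine-grained complexity

## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, and let $G[S]$ be the subgraph induced by $S\subseteq V$. The following relaxation of a clique is a standard model of a cohesive group in a network [1].

**Definition 1.** A set $S\subseteq V$ is a *$k$-club* if any two of its vertices are joined by a path of length at most $k$ in $G[S]$. It is *maximal* if no other $k$-club contains it. The largest size of a $k$-club is denoted by $\bar\omega_k(G)$.

The 1-clubs are the cliques. Moon and Moser [2] proved that a graph has at most $3^{n/3}$ maximal cliques, and a backtracking algorithm lists them within the same bound [3]. For $k\ge2$ there is no fixed graph of compatible pairs, because deleting one vertex can move two others apart. For example, a 5-cycle is a 2-club, and so are three consecutive vertices on it, but no four of its vertices are.

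Mahdavi Pajouh and Balasundaram [4] showed that this lack of heredity makes it NP-complete to decide whether a given $k$-club lies in a larger one. They also explained why it obstructs the usual clique algorithms, and developed a branch-and-bound method in response. This article measures what nonheredity costs in the worst case, both in the number of maximal solutions and in the time needed to search them.

We write $O^*$ to hide polynomial factors and $\tilde O$ to hide polylogarithmic factors. Let
$$T(n,s)=\prod_{i=0}^{s-1}\left\lfloor\frac{n+i}{s}\right\rfloor,\qquad T(n,0)=1.$$
This is the largest product of $s$ positive integers with sum at most $n$. Since $a\le3^{a/3}$ for every positive integer $a$, we have $T(n,s)\le3^{n/3}$.

### 1.1. Previous work and our contributions

The exact algorithms of [4,5] branch by deleting a vertex or fixing it in the solution. Branching on two distant vertices finds a $k$-club of size at least $s$ in time $O^*(2^{n-s})$ [6]. Chang et al. [7] obtained the bound $O^*(1.62^n)$, which is the one quoted for $k=2$ in the recent study [8]. Applying monotone local search [9] to the algorithm of [6] gives $O^*(1.5^n)$, both as a randomized running time and as a bound on the number of maximal $k$-clubs. We regard 1.5 as the base to beat. Hartung et al. [10] gave a satisfiability-based lower bound matching $2^{n-s}$, but it concerns the parameter $n-s$ and does not identify the base in terms of $n$. Approximation within $n^{1/2-\delta}$ is NP-hard [11].

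In Section 2 we prove that there are at most $3^{n/3}$ maximal $k$-clubs, of which at most $T(n,s)$ have size $s$. We obtain algorithms with expected time $O^*(3^{n/3})$ for the maximum $k$-club problem and for maximality testing. These results are unconditional, and $k$ may be part of the input. Section 3 shows that the total count is tight up to a polynomial factor for each fixed $k$.

Randomizing the order of branches, and summing the survival probabilities of tree nodes, is an idea of Gurumukhani et al. [12], who use uniformly random orders for CNF formulas. Our new ingredient is a bias under which these probabilities telescope. It is modeled on the weight shifting of Motzkin and Straus [13] and Frankl and Rödl [14].

Section 4 relates any further improvement to satisfiability. Let SAT$(c)$ be the satisfiability problem for CNF formulas with $\nu$ variables and at most $\nu^c$ clauses of any width. We say that it *admits a saving* if it has a bounded-error algorithm with running time $O((2-\varepsilon)^\nu)$ for some $\varepsilon>0$. For fixed $k\ge2$, we show that a base below $3^{1/3}$ for either $k$-club problem gives a saving for every $c<3/2$. The result extends to approximation within small powers of $n$, for a smaller range of $c$.

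We know of no saving for any $c>1$. The classical bound for $m$ clauses is $O^*(2^{\nu(1-1/O(\log(m/\nu)))})$ [15,16]. Unrestricted width matters here, because a subexponential algorithm for 3-SAT has recently been reported [17], contradicting the Exponential Time Hypothesis and its bounded-width strong form. We use neither hypothesis. Assuming that there is no saving for some $c<3/2$ is stronger than the hypothesis for unrestricted CNF formulas discussed in [18]. For $k$-clubs common to several graphs, the randomized form of that weaker hypothesis suffices (Section 4.4).

## 2. A weighted branching algorithm for nonhereditary families

The algorithm uses only the following property.

**Definition 2.** A family $\mathcal K$ of subsets of $V$ is *pair-certified* if every $X\subseteq V$ outside $\mathcal K$ has a subset $\pi(X)$, of size one or two, such that no $C\in\mathcal K$ satisfies $\pi(X)\subseteq C\subseteq X$.

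The $k$-clubs, including the empty set, form such a family. Take for $\pi(X)$ two vertices at distance more than $k$ in $G[X]$; deleting further vertices cannot bring them closer. We fix any rule for choosing $\pi(X)$ that depends only on $X$.

A call of the algorithm has a set $X$ of remaining vertices, a set $F\subseteq X$ of fixed vertices, and positive integer weights $w$ on $X$. The first call has $X=V$, $F=\emptyset$ and $w\equiv1$.

**Procedure** Search$(X,F,w)$

1. If $X\in\mathcal K$, report $X$ and return.
2. If $\pi(X)=\{v\}$, call Search$(X-v,F,w)$ provided $v\notin F$, and return.
3. Otherwise choose one vertex of $\pi(X)$ with probability proportional to its weight. Call it $u$, and call the other vertex $v$.
4. If $v\notin F$, call Search$(X-v,F,w')$, where $w'$ is $w$ with the weight of $v$ added to that of $u$.
5. If $u\notin F$, call Search$(X-u,F+v,w'')$, where $w''$ is $w$ with the weight of $u$ added to that of $v$.

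This is the usual delete-or-fix branching on $v$. The only change is that the lighter vertex of the pair is the more likely to be branched on.

**Theorem 1.** *Let $\mathcal K$ be a pair-certified family on $n$ elements. Whatever the random choices, Search reports only members of $\mathcal K$ and reports every maximal member exactly once. For each $s$, the expected number of calls with $|X|=s$ is at most $T(n,s)$. Moreover,*
$$\mathbb E\sum_{X\text{ reported}}\frac1{T(n,|X|)}\le1.\tag{1}$$

**Proof.** Say that a call *covers* $C\in\mathcal K$ if $F\subseteq C\subseteq X$. The first call covers $C$, and the parent of a covering call is covering. A covering call with $X\notin\mathcal K$ has exactly one covering child. In Step 2 this holds because $v\notin C$. In Step 3, if $v\notin C$, it is the child of Step 4. If $v\in C$, then $u\notin C$, and it is the child of Step 5. Thus exactly one reporting call covers $C$. If $C$ is maximal, that call reports $C$ itself.

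To count calls, consider the tree $\mathcal T$ obtained by ignoring $F$ and making every recursive call. A node $t$ of $\mathcal T$ carries a set $X_t$ and weights $w_t$. These do not depend on the random choices: at a binary node, each child deletes one vertex of the pair, the *loser*, and gives its weight to the other, the *winner*. For such an edge $e$ put
$$p_e=\frac{w(\text{winner})}{w(\text{winner})+w(\text{loser})},$$
using the weights before the step. Edges from Step 2 have no winner and have $p_e=1$. Let $p(t)$ be the product of the $p_e$ on the path from the root to $t$. The values on the edges leaving an internal node sum to one. Hence $\sum p(t)\le1$ over any set of nodes in which none is an ancestor of another.

Make the random choices in advance, independently at all binary nodes of $\mathcal T$. An edge $e$ leaving a binary node plays the role of Step 4 with probability $p_e$. Otherwise it plays the role of Step 5 and puts its winner into $F$.

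Search visits $t$ exactly when no vertex on the path to $t$ is deleted after being put into $F$. Equivalently, every edge of the path whose winner lies outside $X_t$ must play the role of Step 4. Therefore
$$\Pr[t\text{ is visited}]=\prod_{e:\ \text{winner}\notin X_t}p_e=\frac{p(t)}{\prod_{e:\ \text{winner}\in X_t}p_e},$$
where both products run over the path to $t$.

The weight of a vertex $x\in X_t$ starts at 1 and is divided by $p_e$ whenever $x$ wins an edge $e$. So the edges won by $x$ contribute $1/w_t(x)$ to the denominator. The weights on $X_t$ sum to at most $n$, and we obtain
$$\Pr[t\text{ is visited}]=p(t)\prod_{x\in X_t}w_t(x)\le p(t)\,T(n,|X_t|).\tag{2}$$

The nodes with $|X_t|=s$ all have depth $n-s$, so summing (2) over them gives at most $T(n,s)$. Dividing (2) by $T(n,|X_t|)$ and summing over the leaves of $\mathcal T$ gives (1). □

Every maximal member is always reported, so (1) has a deterministic consequence.

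**Corollary 1.** *For every $k$ and every $n$-vertex graph,*
$$\sum_{C\text{ a maximal }k\text{-club}}\frac1{T(n,|C|)}\le1.$$
*In particular, there are at most $3^{n/3}$ maximal $k$-clubs, and at most $T(n,s)$ of size $s$.*

**Corollary 2.** *With $k$ part of the input, the following can be done without error and in polynomial space.*

a. *A maximum $k$-club can be found in expected time $O^*(3^{n/3})$. The same holds with nonnegative vertex weights.*

b. *A $k$-club $D$ can be tested for maximality in expected time $O^*(3^{(n-|D|)/3})$.*

**Proof.** Each call takes polynomial time, the recursion has depth at most $n$, and the expected number of calls is at most $(n+1)3^{n/3}$. Some optimal solution is maximal, which proves (a).

For (b), use the family of sets $Y\subseteq V\setminus D$ for which $D\cup Y$ is a $k$-club. Two vertices at distance more than $k$ in $G[D\cup Y]$ cannot both lie in $D$, and those outside $D$ serve as $\pi(Y)$. The set $D$ is nonmaximal exactly when a nonempty set is reported. □

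Pruning by an upper bound, such as the distance coloring bound of [4], only removes calls and so preserves the guarantee in (a).

Theorem 1 also covers every family defined by a condition on each pair $u,v\in X$ that remains true when $X$ grows. Examples are $k$-clubs in directed or edge-weighted graphs, clubs that require several disjoint short paths, and $k$-clubs common to several graphs [19].

## 3. Graphs with many maximal k-clubs

For $k=1$, tightness is part of the Moon–Moser theorem.

**Theorem 2.** *For every fixed $k\ge2$, there are $n$-vertex graphs with $3^{n/3}/n^{O(1)}$ maximal $k$-clubs.*

Both here and in Section 4, we must impose distance conditions while adding very few vertices. We first develop a tool for this.

**Definition 3.** A *pattern* consists of a graph $\Gamma$ on a set $P$, a partition of $P$ into independent sets called *classes*, and a set of *tested* pairs, each meeting two different classes. A set $S\subseteq P$ is *closed* if every tested pair in $S$ is at distance at most two in $\Gamma[S]$. The pattern is *two-sided* if its classes can be divided into two sides so that all edges go between the sides and each tested pair lies within one side.

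A *rectangle* $A\times A'$ is the set of pairs with one end in $A$ and the other in $A'$, where $A$ and $A'$ are nonempty subsets of two different classes. A pattern is supplied with two lists of rectangles. The union of the first list is the set of untested pairs from different classes. The union of the second is $E(\Gamma)$. The *cost* of the pattern is the number of classes plus the length of the first list, plus the length of the second list if $k\ge3$.

**Lemma 1.** *Fix $k\ge2$. Given a pattern of cost $q$, two-sided if $k\ge3$, one can construct in polynomial time a graph $G$ on $P\cup Z$, with $|Z|=O(q)$, such that the following are equivalent for $S\subseteq P$:*

a. *$S$ is closed;*

b. *$S\cup Z$ is a $k$-club;*

c. *some $k$-club meets $P$ exactly in $S$.*

**Proof.** Put $h=\lfloor k/2\rfloor$. For $\ell\ge2$, an *$\ell$-chain* on $A\times A'$ is a path on $\ell-1$ new vertices, with its first vertex joined to all of $A$ and its last to all of $A'$. A 1-chain consists of all edges between $A$ and $A'$. Step 2 below adapts the midpoint clique and nucleus of [4].

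*Construction*

1. Put a $k$-chain on each rectangle of the first list and an $h$-chain on each rectangle of the second. For each class, add a vertex adjacent to the whole class. Let $Z_0$ be the set of vertices added so far.
2. If $k$ is even, attach a path of length $h-1$ to each vertex of $Z_0$ and make the far ends a clique. If $k$ is odd, join each vertex of $Z_0$ to one common new vertex by its own path of length $h$. Call the edges of this step *central*.

Let $Z$ be the set of all added vertices. Then $|Z|=O(q)$, since 1-chains add no vertices. The central edges form a graph on $Z$ of diameter at most $k-1$, in which distinct vertices of $Z_0$ are at distance exactly $k-1$.

Suppose $S$ is closed. Each vertex of $P$ has a neighbor in $Z_0$, so in $G[S\cup Z]$ each vertex of $Z$ is within distance $k$ of every vertex. Two vertices of $S$ are within distance 2 if they share a class, within $2h$ if they are tested, and within $k$ otherwise. So (a) implies (b). Clearly (b) implies (c).

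Assume (c), and take a path of length at most $k$ in the club between the vertices of a tested pair. If it used a central edge, it would contain a central subpath between two distinct vertices of $Z_0$, and at least one more edge at each end. Its length would then exceed $k$. So it uses no central edge.

Cut the path at its vertices in $P$. Each segment is of one of three kinds:

- it joins two vertices of one class and has length 2;
- it joins an untested pair from different classes and has length $k$;
- it follows an edge of $\Gamma$ and has length $h$.

A segment of the second kind would be the whole path, which is impossible. If $k=2$, the same applies to the first kind, and the path lies in $\Gamma[S]$. If $k\ge3$, the ends lie in different classes on the same side, so the number of segments of the third kind is positive and even. Since $4h\ge2h+2>k$, there are exactly two of them and no other segments. In both cases the pair is within distance two in $\Gamma[S]$. □

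**Proof of Theorem 2.** Let $P$ consist of the *elements* $(i,a)$ with $1\le i\le N$ and $a\in\{1,2,3\}$. The three elements with a given $i$ form a *cell*, and those with a given value $a$ form a class. Let $\Gamma$ have no edges, and test the pairs within each cell.

Two distinct cell numbers differ in some binary digit, so the untested pairs between two classes are a union of $O(\log N)$ rectangles. Lemma 1 gives a graph on $3N+O(\log N)$ vertices. In it, $Z$ together with any choice of one element per cell is a maximal $k$-club. Take $N=n/3-O(\log n)$ and pad with isolated vertices. □

## 4. Hardness of improving the base

Algorithms in this section may be randomized with bounded error. Polynomially many repetitions make the error negligible over all calls.

**Theorem 3.** *Fix $k\ge2$, a base $1<\zeta<3^{1/3}$, and $\gamma\ge0$.*

a. *If $k$-club maximality can be tested in time $O(\zeta^n)$, then SAT$(c)$ admits a saving whenever $1<c<3/2$.*

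b. *If a $k$-club of size at least $\bar\omega_k(G)/n^\gamma$ can be found in time $O(\zeta^n)$, then SAT$(c)$ admits a saving whenever $1<c<3/2-2\gamma$. For $k=2$ this holds whenever $1<c<3/2-\gamma$.*

The case $\gamma=0$ is the maximum $k$-club problem. For $k=2$, part (b) has content for every $\gamma<1/2$. At $\gamma=1/2$ the problem is easy: a 2-club has at most $\Delta^2+1$ vertices, where $\Delta$ is the maximum degree, so a largest closed neighborhood is a $\sqrt n$-approximation.

Hereditary properties behave very differently. For them, splitting $V$ into $r$ equal parts and searching each gives ratio $r$ in time $O^*(2^{n/r})$.

### 4.1. From formulas to thin hitting sets

A *thin instance* consists of $N$ cells, as in Section 3, and a family of nonempty sets of elements, each containing at most one element of any cell. It is *solvable* if some choice of one element per cell meets every set. It is *$\alpha$-sparse* if each set has at most $(\log_2N)^2$ elements and each cell meets at most $N^\alpha$ sets.

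Thinness is needed because a set will become the common neighborhood of a tested pair, whereas two elements of one cell must have no common neighbor. Thin sets appear in [20]. We obtain them by expressing negation through prescribed counts, as in Berkowitz's treatment of slice functions (see [21]).

**Lemma 2.** *Let $c>1$ and $c-1<\alpha<1/2$. If $\alpha$-sparse thin instances can be decided in time $O(3^{(1-\varepsilon)N})$ for some $0<\varepsilon<1$, then SAT$(c)$ admits a saving.*

**Proof.** Put $\eta=\varepsilon/4$. We will choose constants $g$, $b$ and $\delta<1/2$, in this order. Call a formula on $\mu$ variables *narrow* if its width is at most $\delta\log_2\mu$ and each variable occurs in at most $\mu^{c-1+\delta}$ clauses. We first solve narrow formulas, assuming that $\mu$ is large.

*Encoding by cells.* Split the variables into bundles of at most $\lfloor g\log_23\rfloor$, using as few bundles as possible. Represent each bundle by $g$ cells, through a surjection from $\{1,2,3\}^g$ onto its truth assignments. For large $g$, the number $N=\Theta(\mu)$ of cells satisfies $3^N=O(2^{(1+\eta)\mu})$. A clause *uses* all cells of the bundles that contain its variables.

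Each cell shares a clause with only $o(N)$ others. Color the cells greedily so that no clause uses two of one color, and cut the color classes into *blocks* of at most $b$ cells. This can be done with at most $2N/b$ blocks. For each block $Q$, guess numbers $s_{Q,1},s_{Q,2},s_{Q,3}$ with sum $|Q|$, which prescribe how many of its cells take each value. For large $b$, the number of guesses is at most $(b+1)^{4N/b}\le2^{\eta\mu}$.

*The sets.* For each guess we create sets of two types.

First, for each $Q$, each $a$, and each $I\subseteq Q$ of size $s_{Q,a}-1$, take $(Q\setminus I)\times\{a\}$. An assignment meets all these sets exactly when every value $a$ occurs at least $s_{Q,a}$ times in every block $Q$. This means that it has the guessed counts.

Second, consider a clause that uses cells $i_1,\dots,i_r$, lying in the distinct blocks $Q_1,\dots,Q_r$. For each tuple $(a_1,\dots,a_r)$ that falsifies it, and each choice of sets $I_j$ with $i_j\in I_j\subseteq Q_j$ and $|I_j|=s_{Q_j,a_j}$, take
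$$\bigcup_{j=1}^r\,(Q_j\setminus I_j)\times\{a_j\}.$$
An assignment with the guessed counts misses this set exactly when, for every $j$, the cells of $Q_j$ with value $a_j$ are those of $I_j$. It therefore meets all sets of the second type exactly when it satisfies the formula.

All these sets are thin. Discard any guess that produces an empty set. The formula is satisfiable exactly when one of the remaining instances is solvable.

A clause yields at most $(3\cdot2^b)^{g\delta\log_2\mu}\le\mu^{(b+2)g\delta}$ sets, each of size $O(\log\mu)$. So each cell meets $O(\mu^{c-1+\delta+(b+2)g\delta})$ sets, and the instances are $\alpha$-sparse if $\delta$ is small. Narrow formulas are therefore decided in time
$$O^*\big(2^{\eta\mu}\,2^{(1+\eta)(1-\varepsilon)\mu}\big)=O\big(2^{(1-\eta)\mu}\big).$$

*General formulas.* Take a formula with $\nu$ variables and $m\le\nu^c$ clauses, none of which repeats a variable. We apply Schuler's width reduction [15] with $\lambda=\lceil2\log_2(m+1)\rceil$. While some clause has more than $\lambda$ literals, branch: either shorten it to its first $\lambda$ literals, or set those literals to false. Each clause is shortened at most once along a branch. Hence at most $\binom{m+j}{j}\le(m+1)^j\le2^{j\lambda/2}$ leaves use the second option $j$ times. These leaves have $\nu'=\nu-j\lambda$ variables.

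Solve the leaves with $\nu'<\nu/2$ exhaustively, in total time $O^*(2^{3\nu/4})$. At any other leaf, at least half of the variables occur in at most $2m\lambda/\nu'=O(\nu^{c-1}\log\nu)$ clauses. Choose $\mu=\lfloor\theta\nu'/2\rfloor$ of these variables at random, where $\theta=2^{-10/\delta}$. The probability that some clause contains at least $(\delta/2)\log_2\nu$ chosen variables is at most $m2^\lambda\nu^{-5}=o(1)$. Repeat the choice if this happens.

Every assignment to the unchosen variables now leaves a narrow formula. So the leaf is solved in time $O^*(2^{(1-\eta')\nu'})$, where $\eta'=\eta\theta/2\le1/4$. Finally,
$$2^{j\lambda/2}\,2^{(1-\eta')(\nu-j\lambda)}\le2^{(1-\eta')\nu},$$
and summing over $j$ proves the lemma. □

### 4.2. Maximality testing

Fix an $\alpha$-sparse thin instance with $0<\alpha<1/2$, and put $R=N^{1/2+\alpha}$. The instance may have many more sets than cells, so we cannot afford a vertex for each set. We assign a pair of vertices to each set instead.

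*Construction A*

1. Each set shares a cell with $\tilde O(N^\alpha)$ sets, and there are at most $N^{1+\alpha}$ sets. By greedy coloring and cutting the color classes, partition the sets into $\tilde O(R)$ *rows*. Each row has at most $\sqrt N$ sets, no two of which share a cell.
2. Two distinct sets *clash* if one shares a cell with a set in the row of the other. Each set clashes with $\tilde O(R)$ others. In the same way, partition the sets into $\tilde O(R)$ *columns*, each with at most $\sqrt N$ sets, no two of which clash.
3. Let $r=\tilde O(R)$ be a positive upper bound on the numbers of rows and columns. The set $P$ consists of the $3N$ elements, *ring* vertices $t_j$ for $j\in\mathbb Z_{12r}$, and four *anchors* $y_j$ for $j\in\mathbb Z_4$.
4. Join $t_j$ to $t_{j+1}$ and to $y_j$, reading anchor indices modulo 4. Represent row $i$ by $t_{12i}$ and column $i$ by $t_{12i+6}$. Join each representative to all elements of the sets in its row or column.
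5. The classes are the three value classes of elements, the four residue classes of ring vertices modulo 4, and the four single anchors.
6. Test the pairs within each cell, the row and column representatives of each set, and all pairs $t_j,y_{j+1}$.

The pattern is two-sided: one side consists of the elements, the odd ring vertices, $y_0$ and $y_2$. The untested pairs of elements need $O(\log N)$ rectangles, as before. All other untested pairs, and all edges, are covered by rectangles $\{x\}\times A'$ with $x$ a ring vertex or an anchor. So the cost is $\tilde O(R)=o(N)$. The ring plays the role of the cyclic system of supporters in [4].

**Claim 1.**

a. *If $Y$ has at most one element per cell and meets every set, then $Y$ together with the ring and the anchors is closed.*

b. *If a closed set contains all anchors and a ring vertex, then the instance is solvable.*

**Proof.** No tested pair is adjacent, so it suffices to identify common neighbors. Two elements of one cell have none, because the sets of a row or column are thin and share no cell. The only common neighbor of $t_j$ and $y_{j+1}$ is $t_{j+1}$.

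The row and column representatives of a set $K$ have no ring vertex or anchor as a common neighbor. Suppose an element lies in a set of the row and in a set $K'$ of the column. Then $K'=K$, since otherwise $K'$ and $K$ would clash. So the common neighborhood is exactly $K$.

This proves (a). In (b), the tests $t_j,y_{j+1}$ force the whole ring into the closed set. Its elements then meet every set and include at most one per cell. They extend to a solution. □

**Proof of Theorem 3a.** Choose $c-1<\alpha<1/2$. In Construction A, also test every element against $y_0$. The pattern remains two-sided with cost $\tilde O(R)$, so Lemma 1 gives a graph on $n=3N+o(N)$ vertices. The four anchors form a closed set, so their union $D$ with $Z$ is a $k$-club.

Suppose the instance is solvable. Take a solution and remove the elements that lie in no set. Each remaining element is adjacent to a row representative, which is adjacent to $y_0$. With Claim 1a, this gives a closed set properly containing the anchors. So $D$ is not maximal.

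Conversely, a $k$-club properly containing $D$ meets $P$ in a closed set that contains the anchors and either a ring vertex or an element. An element forces a ring vertex through its test against $y_0$. By Claim 1b, the instance is solvable.

A maximality test thus decides the instance in time $\zeta^{3N+o(N)}$. Since $\zeta^3<3$, Lemma 2 applies. □

### 4.3. Approximating the k-club number

We now extend Construction A, without the extra tests against $y_0$, so that every large closed set contains the anchors and a ring vertex. Put
$$\beta=\begin{cases}1/2+\alpha&\text{if }k=2,\\ 3/4+\alpha/2&\text{if }k\ge3,\end{cases}\qquad B=\lceil N^\beta\rceil .$$
Then $1/2<\beta<1$ and $R\le B$. Let $J$ be the least nonnegative integer with $J(2\beta-1)\ge2-3\beta$. It is a constant, and $J=0$ if $k\ge3$. Define
$$\chi_{J+1}=14,\qquad \kappa_j=\lceil5\chi_{j+1}\ln N\rceil,\qquad \chi_j=\kappa_j\chi_{j+1}\qquad(j=J,\dots,0).$$
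All these numbers are $\tilde O(1)$.

*Construction B*

1. Split the cells into $\lceil N/B\rceil$ *groups* of at most $B$ cells. Replace the three value classes by three value classes per group. These classes, and their elements, have *level* 0.
2. For $j=0,\dots,J$, consider every pair of classes whose larger level is $j$, except pairs from one group. Test all vertex pairs between the two classes, and add a *hub* of level $j+1$ adjacent to all vertices of both. The two classes are the *parents* of the hub.
3. Give each hub of level $j+1$ one of $\chi_{j+1}$ colors, independently and uniformly. For $j<J$, cut each color into as few classes of size at most $B$ as possible, before proceeding to the next value of $j$. These classes have level $j+1$. The *top* hubs, of level $J+1$, form one class per color.
4. Add four vertices $z_1,z_1',z_3,z_3'$, each forming its own class. For $i=1,3$, join $z_i$ and $z_i'$ to $y_i$, and test the pair $z_i,z_i'$.
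5. Distribute the 14 top colors, two each, among the seven *targets* $y_0,y_2,t_1,z_1,z_1',z_3,z_3'$. Join each target to all top hubs of its two colors, and test all pairs between these two color classes.

Let $L_j$ be the number of classes of level $j\le J$, and let $L=\sum_{j\le J}L_j$. We have $L_0=O(N^{1-\beta})$ and
$$L_{j+1}\le L_j(L_0+\dots+L_j)/B+\chi_{j+1}.$$
By induction, $L_j=\tilde O(1+N^{1-\beta-j(2\beta-1)})$, so $L=\tilde O(N^{1-\beta})$. There are at most $L^2=o(N)$ hubs. By the choice of $J$, there are at most $L_JL=\tilde O(B)$ top hubs.

Next we bound the cost. The untested pairs within groups need $\tilde O(L)$ rectangles. There are $O(1)$ classes outside levels $0,\dots,J$. All pairs between one of these classes and a class of level at most $J$ are untested and form one rectangle. Among these $O(1)$ classes, $\tilde O(R)$ rectangles suffice, since the pairs between two top colors are all tested or all untested.

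For $k\ge3$ we have $J=0$. The pattern is then two-sided, with the hubs opposite the elements and the targets. Its edges need $\tilde O(RL+L^2)=\tilde O(B)$ rectangles. For every $k$, the cost is therefore $\tilde O(B)$.

**Claim 2.** *If the instance is solvable, some closed set has at least $N$ vertices. Otherwise, with probability $1-o(1)$, every closed set has $\tilde O(B)$ vertices.*

**Proof.** The new edges give no new common neighbor to a pair tested in Construction A, so Claim 1b still holds. Every newly tested pair has a common neighbor that is not an element. Hence a solution, together with all non-elements, is closed. This proves the first statement.

With probability $1-o(1)$, the coloring has the following property for every $j\le J$. For any $\kappa_j$ classes of level $j$, taken from different groups if $j=0$, the hubs of their pairs show all $\chi_{j+1}$ colors. Indeed, given the lower levels, the probability of failure is at most
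$$\chi_{j+1}N^{\kappa_j}\exp\!\left(-\binom{\kappa_j}{2}\Big/\chi_{j+1}\right)\le\chi_{j+1}N^{-\kappa_j}.$$
Assume this property.

Call two elements *separated* if they lie in different groups and have no common neighbor on the ring. Call two hubs of the same level *separated* if they lie in different classes and share no parent. Two separated vertices of level $j\le J$ form a nonadjacent tested pair. Their only common neighbor is the hub of their two classes.

Suppose a closed set $S$ contains $\chi_j$ pairwise separated vertices of level $j\le J$. Split them into $\chi_{j+1}$ parts of size $\kappa_j$. Some pair in the $i$th part has a hub of color $i$, and this hub lies in $S$. The hubs so obtained have distinct colors and disjoint pairs of parents. Thus $S$ contains $\chi_{j+1}$ pairwise separated vertices of level $j+1$.

Repeating the argument gives 14 pairwise separated top hubs in $S$, one of each color. Each target is the only common neighbor of a tested pair of them, so $S$ contains all targets. The tests $z_i,z_i'$ then force $y_1$ and $y_3$. By Claim 1b, the instance is solvable.

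It remains to count. An element fails to be separated from at most $3B+\tilde O(R)$ others, because it lies in at most $2N^\alpha$ rows and columns, each with $\tilde O(\sqrt N)$ elements. A hub of level at most $J$ fails to be separated from at most $B+2L$ others. If the instance is unsolvable, greedy selection therefore shows that $S$ has at most $\chi_j\cdot\tilde O(B)=\tilde O(B)$ vertices on each level $j\le J$. Only $\tilde O(B)$ vertices lie outside these levels. □

**Proof of Theorem 3b.** The condition on $c$ lets us choose $c-1<\alpha<1/2$ with $\gamma<1-\beta$. Lemma 1 turns Construction B into a graph with $n=3N+o(N)$ and $|Z|=\tilde O(B)$. If the instance is solvable, then $\bar\omega_k\ge N$. Otherwise $\bar\omega_k=\tilde O(N^\beta)$ with probability $1-o(1)$. An $n^\gamma$-approximation distinguishes these cases, and Lemma 2 applies. □

### 4.4. k-clubs common to several graphs

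The limit $c<3/2$ arose from packing all clauses into one graph. It disappears for the model of [19], which asks for a largest set that is a $k$-club in each of several graphs on the same vertices. By Theorem 1, this problem can be solved for $t$ graphs in expected time $3^{n/3}(nt)^{O(1)}$.

**Theorem 4.** *Fix $k\ge2$ and $1<\zeta<3^{1/3}$. If a largest common $k$-club of $t$ graphs can be found in time $\zeta^n(nt)^{O(1)}$, then, for some $\varepsilon>0$, satisfiability of arbitrary CNF formulas with $\nu$ variables and $m$ clauses can be decided in time $(2-\varepsilon)^\nu m^{O(1)}$.*

**Proof.** Fix a small $\eta>0$. Width reduction with $\lambda=\lceil\eta^{-1}\log_2(m+1)\rceil$ gives at most $(\nu+1)2^{\eta\nu}$ formulas of width at most $\lambda$. Encode each by $N$ cells as in Lemma 2, with $3^N=O(2^{(1+\eta)\nu})$. A clause has at most $3^{g\lambda}=m^{O(1)}$ falsifying tuples.

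Let $P$ consist of the elements and two further vertices $u,v$. For each falsifying tuple, let $K$ be the set of elements in its cells that disagree with it. Form a pattern that joins $u$ and $v$ to $K$ and tests only the pair $u,v$. Its classes are $\{u\}$, $\{v\}$ and the set of all elements. Take also the pattern of Theorem 2, with $\{u\}$ and $\{v\}$ as additional classes.

All these patterns are two-sided and have cost $O(\log N)$. Apply Lemma 1 to each. Make the sets $Z$ equal in size by adding adjacent twins of a vertex of $Z$, which preserves the conclusion of the lemma, and then identify them. A common $k$-club of size $N+2+|Z|$ exists exactly when some choice of one element per cell meets every $K$, that is, when the formula is satisfiable.

The total time is $2^{\eta\nu}\zeta^{3N}(\nu m)^{O(1)}$. For small $\eta$ this has the required form. □

## 5. Conclusion

Nonheredity does not increase the exponential growth rate of the number of maximal solutions. For every fixed $k$, the rate for $k$-clubs is $3^{1/3}$, as it is for cliques, and a weighted choice of the branching vertex solves the maximum and maximality problems at this rate. For $k\ge2$, neither problem has a smaller base unless SAT$(c)$ admits a saving for every $c<3/2$.

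Three questions remain. First, we do not have a deterministic algorithm with the same base. Second, Search may report nonmaximal $k$-clubs along with the maximal ones, and we do not know whether these can be removed within the same time. Third, it would be desirable to base Theorem 3, like Theorem 4, on formulas with any number of clauses.
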